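\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}

\title{The exact trade-off between tests per hire\\ and equal opportunity in group-blind screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An employer who screens candidates with repeated noisy tests saves effort by giving up early on those who start badly. In the model of Cohen, Lipton and Mansour, the greedy policy does this optimally, but it hires a skilled candidate with probability only $\Theta(\sigma)$, where $\sigma$ is the signal strength of the candidate's group. We determine how far this can be improved without using group membership. Suppose that skill is scarce and that, at every noise level, the policy may spend $C$ times the optimal number of tests per skilled hire. We show that the best attainable ratio between the true positive rates of a noisy group and a fixed clean group is $\sigma^{\kappa(C)+o(1)}$, for an explicit exponent $\kappa(C)\in(0,1)$. The lower bound holds for all randomized dynamic policies. It is matched by a fractional version of the greedy policy, built by the method of images. Turning $\sigma$ into $\sqrt{\sigma}$ costs about $51\%$ more tests. A small excess $\delta$ lowers the exponent by about $\sqrt{2\delta/\pi}$, while $\kappa(C)=e^{-(1/4+o(1))C}$ for large $C$. In particular, the disparity stays polynomial under every constant budget.
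\end{abstract}

\section{Introduction}

Picture a firm with a long line of applicants, few of whom can do the job. Each interview is a noisy pass or fail, and each takes time. Nearly all of that time goes to applicants who will be turned down, so the cost of a hire is governed by how quickly the firm gives up on a candidate.

Cohen, Lipton and Mansour \cite{clm} analyze a \emph{greedy} policy for this problem, which gives up as soon as failures outnumber passes. This rule is efficient at every noise level, but its mistakes fall unevenly. If a test is correct with probability $(1+\sigma)/2$, a skilled candidate is hired with probability $\Theta(\sigma)$ \cite[Table~1]{clm}. A group whose signal is a hundred times weaker sees its skilled members hired about a hundred times less often.

The remedy proposed in \cite[Section~4]{clm} is to be more patient with the noisier group. This requires the employer to know each candidate's group and to act on it, which may be impossible or unlawful. For a rule common to all groups, the conclusions of \cite{clm} are negative and qualitative: a common threshold cannot equalize error rates, and neither does the greedy policy. They leave open how much of the disparity some other common rule could remove, and at what cost.

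In this paper, we answer that question. We call the factor by which a policy exceeds the optimal number of tests per skilled hire its \emph{overhead}, and we find an explicit decreasing function $\Lambda$ with the following two properties.
\begin{itemize}
\item With any overhead above $\Lambda(\kappa)$, one group-blind policy has true positive rate of order $\sigma^\kappa$ across the whole range of noise levels (Theorem~\ref{thm:upper}). Its main ingredient is a rejection rule that retains a skilled candidate with probability exactly the $\kappa$-th power of the greedy policy's.
\item With any overhead below $\Lambda(\kappa)$, the true positive rate of every group-blind policy falls polynomially faster than $\sigma^\kappa$ (Theorem~\ref{thm:lower}). This already holds for a logarithmic number of groups whose noise levels are all known to the employer.
\end{itemize}

\subsection{Related work}

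That unequal noise produces unequal outcomes goes back to Phelps \cite{phelps} and Aigner and Cain \cite{aigner}. Emelianov et al.\ \cite{emelianov} compare group-oblivious and quota-based selection under unequal noise, with one or two stages. Our model and the greedy policy are those of \cite{clm}, and our fairness criterion is the equality of opportunity of Hardt, Price and Srebro \cite{hardt}.

With one group, screening is the problem of finding a biased coin. Chandrasekaran and Karp \cite{ck} prove that the greedy policy is optimal when the parameters are known, and our Lemma~\ref{lem:benchmark} is a variant of that fact. Malloy, Tang and Nowak \cite{malloy} study the case of rare coins. Jamieson, Haas and Recht \cite{jhr} adapt to unknown parameters within logarithmic factors. These works count tests and place no demand on the chance that a given good coin is kept.

The closest lower bound that we know is due to Farrell \cite{farrell}. A test that finds the sign of every drift $\sigma$ with a fixed confidence needs order $\sigma^{-2}\log\log(1/\sigma)$ observations along a sequence $\sigma\to0$. That result concerns a success probability bounded away from zero. We fix the overhead instead, and find the rate at which the success probability must decay.

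Several of our tools are classical. Power-law survival above a square-root boundary was studied by Breiman \cite{breiman} and by Greenwood and Perkins \cite{gp}, and the relation between $\kappa$ and $c$ below is the known one. Ferebee \cite{ferebee} computes the power and sample size of tests with parabolic boundaries. Lerche \cite{lerchepnas} proves that the repeated significance test is Bayes optimal for a normal prior when time costs the square of the drift. Our dual argument weights time in the same way, with a power law in place of the prior. Building sequential tests from images is due to Daniels \cite{daniels}; see also \cite{lerchebook}. To our knowledge, the trade-off curve, the lower bound and the discrete policy that attains it are new.

\section{The Bernoulli Model}
\label{sec:model}

Candidates come from an infinite pool, and each is skilled with probability $p$. For $s\in(-1,1)$, let $\Prob_s$ be the law of independent tests that are each passed with probability $(1+s)/2$. In a group with signal strength $\sigma\in(0,1)$, skilled candidates follow $\Prob_\sigma$ and unskilled candidates follow $\Prob_{-\sigma}$. Let $X_t$ be the number of passes minus the number of failures after $t$ tests, and write
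\[
r=\frac{1-\sigma}{1+\sigma},\qquad q=1-r=\frac{2\sigma}{1+\sigma}.
\]
The likelihood ratio of skilled to unskilled is $r^{-X_t}$.

A \emph{policy} sees one candidate's results, may randomize, and decides at each time $t\ge0$ whether to hire, reject or test again. It does not see the group, so every policy in this paper is group-blind. Let $\tau$ be the number of tests, $\TPR(\sigma)=\Prob_\sigma[\text{hire}]$ and $\FPR(\sigma)=\Prob_{-\sigma}[\text{hire}]$. The employer has two concerns.

\textbf{Quality of hires.} The false discovery rate in a group is at most $\epsilon$ exactly when $\FPR(\sigma)\le\gamma\,\TPR(\sigma)$, where $\gamma=\frac{\epsilon p}{(1-\epsilon)(1-p)}$.

\textbf{Tests per skilled hire.} This is
\begin{equation}\label{eq:B}
B(\sigma)=\frac{(1-p)\E_{-\sigma}\tau+p\,\E_\sigma\tau}{p\,\TPR(\sigma)}
=\frac{1-p}{p\sigma q}\,\omega(\sigma)+\frac{\E_\sigma\tau}{\TPR(\sigma)},
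\qquad\text{where}\quad
\omega(\sigma)=\frac{\sigma q\,\E_{-\sigma}\tau}{\TPR(\sigma)} .
\end{equation}
We call $\omega(\sigma)$ the \emph{overhead}. A policy is \emph{$(C,\gamma)$-efficient at $\sigma$} if
\[
\TPR(\sigma)>0,\qquad \FPR(\sigma)\le\gamma\,\TPR(\sigma),\qquad \omega(\sigma)\le C .
\]

\section{Efficiency with One Group}
\label{sec:one}

We first check that the overhead is correctly normalized. All proofs are in the appendix. The greedy policy with barrier $n$ rejects when $X_t=-1$ and hires when $X_t=n$.

\begin{lemma}\label{lem:benchmark}
Let $0<\gamma\le1/2$. If a policy is $(C,\gamma)$-efficient at $\sigma$, then $C\ge1-\gamma-\gamma\ln(1/\gamma)$. If $r^n\le\gamma$, the greedy policy with barrier $n$ is $(1,\gamma)$-efficient at $\sigma$, with $q\le\TPR(\sigma)\le2q$ and $\E_\sigma\tau/\TPR(\sigma)\le n/\sigma$.
\end{lemma}

Fix $\epsilon$ and let $p\to0$. By the lemma, an employer who knows $\sigma$ needs $(1+o(1))/(p\sigma q)$ tests per skilled hire, uniformly in $\sigma$. A policy within a factor $C$ of this optimum therefore has overhead at most $C+o(1)$. Conversely, on a fixed range of noise levels, the policies we construct make the last term of \eqref{eq:B} only $O(\log(1/p))$. So when skill is scarce, the overhead is the factor by which tests per skilled hire exceed the informed optimum. For general $p$, it measures the tests spent on unskilled candidates.

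\section{Fairness with Many Groups}
\label{sec:many}

An employer who could see groups would get equal true positive rates at overhead $1$, by turning away a suitable random fraction of each cleaner group untested. The trade-off below is thus entirely a cost of blindness.

\subsection{The Trade-off Curve}

For $\kappa\in(0,1)$, define
\[
J(y)=J_\kappa(y)=\int_0^\infty s^{-1-\kappa}\bigl(e^{sy-s^2/2}-1\bigr)\,ds .
\]
This function is strictly increasing, negative at $0$ and unbounded above, so it has a unique zero $c=c(\kappa)>0$. Set
\[
\Lambda(\kappa)=\frac{2J''(c)}{|J(-c)|}.
\]

\begin{lemma}\label{lem:curve}
$\Lambda$ is a continuous, strictly decreasing bijection from $(0,1)$ onto $(1,\infty)$. Moreover,
\[
\Lambda(\kappa)=1+\Bigl(\frac\pi2+o(1)\Bigr)(1-\kappa)^2\quad(\kappa\to1),
\qquad
\Lambda(\kappa)=(4+o(1))\ln\frac1\kappa\quad(\kappa\to0).
\]
\end{lemma}

We write $\kappa(C)$ for the inverse function. Table~\ref{tab:curve} lists some values.

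\begin{table}[h]
\centering
\caption{Points on the trade-off curve (numerical values, rounded).}
\label{tab:curve}
\begin{tabular}{lcccc}
\toprule
Order of the true positive rate & $\sigma$ (greedy) & $\sigma^{3/4}$ & $\sigma^{1/2}$ & $\sigma^{1/4}$\\
\midrule
Overhead $\Lambda(\kappa)$ & $1$ & $1.10$ & $1.51$ & $2.83$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Fractional Greedy Policy}

Let $p_t(x)=\Prob_0[X_t=x]$. By the reflection principle, the probability under $\Prob_0$ of being at $x$ at time $t$ without having hit $-1$ is $(p_t(x)-p_t(x+2))^+$. We replace this first difference by a difference of order $\kappa$. Define $w_j$ by
\[
(1-z)^\kappa=1-\sum_{j\ge1}w_jz^j .
\]
Then $w_j>0$, $\sum_jw_j=1$ and $w_j\sim\kappa j^{-1-\kappa}/\Gamma(1-\kappa)$. Put
\[
u_t(x)=p_t(x)-\sum_{j\ge1}w_j\,p_t(x+2j).
\]
The \emph{$\kappa$-rule} keeps a candidate with $X_t=x$, $t\ge1$, with probability
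\[
\frac{2u_t^+(x)}{u_{t-1}^+(x-1)+u_{t-1}^+(x+1)}\qquad(\text{with }0/0=0),
\]
and rejects otherwise. For example, a candidate who fails the first test gets another with probability $1-\kappa$. For large $t$, rejections occur near $X_t=-c\sqrt t$.

\begin{theorem}\label{thm:rule}
The $\kappa$-rule is well defined and never rejects when $X_t\ge0$. Its rejection time $\zeta$ satisfies
\[
\Prob_\sigma[\zeta=\infty]=q^\kappa\quad\text{for all }\sigma\in(0,1),
\qquad\text{and}\qquad
\lim_{\sigma\to0}\frac{\sigma q\,\E_{-\sigma}\zeta}{q^\kappa}=\Lambda(\kappa).
\]
\end{theorem}

The \emph{fractional greedy policy} has parameters $(\kappa,\lambda,n)$. It assigns each candidate to the $\kappa$-rule with probability $\lambda$, and to the greedy rejection rule otherwise. It hires when $X_t=n$. The mixing keeps the overhead down for clean groups.

\begin{theorem}[Achievability]\label{thm:upper}
Let $C>\Lambda(\kappa)$. There is $\lambda>0$, depending only on $C$ and $\kappa$, such that the following holds for all $\sigma_0\in(0,1)$ and $\gamma\in(0,1/2]$. The fractional greedy policy with $n=\lceil\ln(1/\gamma)/(2\sigma_0)\rceil$ is $(C,\gamma)$-efficient at every $\sigma\in[\sigma_0,1)$, and at each such $\sigma$,
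\[
\lambda q^\kappa\le\TPR(\sigma)\le2q^\kappa,\qquad \E_\sigma\tau\le n/\sigma .
\]
\end{theorem}

\subsection{No Policy Does Better}

\begin{theorem}[Lower bound on disparity]\label{thm:lower}
Let $1\le C<\Lambda(\kappa)$. There are $K,\gamma,\xi>0$, depending only on $C$ and $\kappa$, such that the following holds. Let $1>\sigma_1>\dots>\sigma_N>0$ satisfy $\sigma_i\le(1+\xi)\sigma_{i+1}$. Every policy that is $(C,\gamma)$-efficient at each $\sigma_i$ has
\[
\frac{\TPR(\sigma_N)}{\TPR(\sigma_1)}\le K\Bigl(\frac{\sigma_N}{\sigma_1}\Bigr)^{\kappa}.
\]
\end{theorem}

The policy may depend on all of the $\sigma_i$ and need not be monotone in the results. Only $N=O(\log(\sigma_1/\sigma_N))$ groups are needed to span a wide range. The bound concerns a ratio, so it cannot be evaded by lowering everyone's chances. Together, the two theorems identify the exponent.

\begin{corollary}\label{cor:exponent}
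Fix $C>1$ and $\sigma_1\in(0,1)$. Taking the supremum over policies that are $(C,\gamma)$-efficient throughout $[\sigma,\sigma_1]$,
\[
\lim_{\gamma\to0}\ \sup\ \frac{\TPR(\sigma)}{\TPR(\sigma_1)}=\sigma^{\kappa(C)+o(1)}\qquad\text{as }\sigma\to0 .
\]
Here $\kappa(1+\delta)=1-(1+o(1))\sqrt{2\delta/\pi}$ as $\delta\to0$, and $\kappa(C)=e^{-(1/4+o(1))C}$ as $C\to\infty$.
\end{corollary}

\section{A Gaussian Screening Model}
\label{sec:gauss}

We deduce Theorem~\ref{thm:lower} from a statement in continuous time. Under $\bP_\mu$, let $W$ be a Brownian motion with drift $\mu$ and unit variance. Skilled and unskilled members of a group have drifts $\theta$ and $-\theta$. Let $(\F_t)$ be the filtration generated by $W$ and an independent random seed. A policy is a stopping time $T\le\infty$ together with a hiring event $H\in\F_T$, $H\subseteq\{T<\infty\}$. Write $a(\mu)=\bP_\mu[H]$. This includes every policy for discrete tests with $N(\pm\theta,1)$ scores.

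\begin{theorem}\label{thm:gauss}
Let $1\le C<\Lambda(\kappa)$. There are $K>0$, $\gamma\in(0,1/4]$ and $\xi\in(0,1]$, depending only on $C$ and $\kappa$, such that the following holds. Let $\theta_1>\dots>\theta_N>0$ satisfy $\theta_i\le(1+\xi)\theta_{i+1}$. If
\begin{equation}\label{eq:eff}
a(\theta)>0,\qquad a(-\theta)\le\gamma\,a(\theta),\qquad 2\theta^2\bE_{-\theta}T\le C\,a(\theta)
\end{equation}
at each $\theta=\theta_i$, then $a(\theta_N)\le K(\theta_N/\theta_1)^\kappa a(\theta_1)$.
\end{theorem}

The proof follows a fictitious candidate with drift $0$. The behavior of the policy on this candidate determines $a(\theta)$ up to a constant factor. We add up the efficiency constraints with weights $\theta^{-1-k}$ and, by a change of measure, express the total through the points at which this candidate is rejected. A one-variable inequality shows that no rejection point is better than those on the curve $W_t=-c(k)\sqrt t$. It follows that $a(\theta)$ cannot behave like $\theta^k$ over many scales when $C<\Lambda(k)$. A concavity argument then handles policies whose exponent changes from scale to scale.

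\section{Discussion and Future Work}

The greedy policy sits at a point of the trade-off curve where fairness is cheap. The overhead is quadratic in the reduction of the exponent, so about a tenth more tests already turn $\sigma$ into $\sigma^{3/4}$. Parity, on the other hand, is out of reach. With any constant overhead, every fixed bound on the ratio of true positive rates, such as four-fifths, fails once the range of noise levels is wide enough.

Our results determine the exponent. We have not optimized the constants $K$ and $\lambda$, which may deteriorate as $C$ approaches $\Lambda(\kappa)$. The lower bound uses efficiency at intermediate noise levels, so it does not describe a population with only two. That case, and the case of continuous skill, remain to be studied.

\appendix
\section{Proofs}

Throughout, $K$ denotes a positive constant that depends only on $C$ and $\kappa$ and may change from line to line.

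\subsection{Proofs from Section \ref{sec:one}}

\begin{proof}[Proof of Lemma \ref{lem:benchmark}]
An efficient policy has $\E_{-\sigma}\tau<\infty$, so Wald's identity gives $\sigma\E_{-\sigma}\tau=-\E_{-\sigma}X_\tau$. Bernoulli's inequality gives $-qx\ge1-r^{-x}$ for every integer $x$. Hence
\[
-q\,\E_{-\sigma}[X_\tau;\text{reject}]\ \ge\ \Prob_{-\sigma}[\text{reject}]-\Prob_\sigma[\text{reject}]\ \ge\ \TPR-\FPR .
\]
By Jensen's inequality, $\ln(1/r)\,\E_{-\sigma}[X_\tau;\text{hire}]\le\FPR\ln(\TPR/\FPR)$. The right side is nonnegative and $q\le\ln(1/r)$, so the same bound holds with $q$ in place of $\ln(1/r)$. With $x=\FPR/\TPR\le\gamma$, we get $\omega\ge1-x-x\ln(1/x)$, which is decreasing on $(0,1)$.

For the greedy policy, gambler's ruin gives $\TPR=q/(1-r^{n+1})$, and the likelihood ratio gives $\FPR=r^n\TPR$. An unskilled candidate reaches $-1$ in expected time $1/\sigma$, so $\omega\le1$. Finally, $\sigma\E_\sigma\tau=\E_\sigma X_\tau\le n\,\TPR$.
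\end{proof}

\subsection{Proofs from Section \ref{sec:many}}

Let $\varphi$ be the standard normal density and $\mathcal Lf=f''-yf'+\kappa f$. All derivatives of $J$ are positive. Integration by parts gives $\kappa J=yJ'-J''$. Differentiating this twice, and also evaluating it at $c$, we obtain
\begin{equation}\label{eq:ode}
\mathcal LJ=0,\qquad \mathcal L[J(-\,\cdot)]=0,\qquad \mathcal LJ''=2J'',\qquad J''(c)=cJ'(c).
\end{equation}
We will also use that, for smooth $f$,
\begin{equation}\label{eq:wronsk}
\bigl(\varphi\,(f'J-fJ')\bigr)'=\varphi\,J\,\mathcal Lf .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:curve}]
$J$ and its derivatives are jointly continuous in $(\kappa,y)$, so $c$ and $\Lambda$ are continuous.

\emph{Monotonicity.} Let $\kappa'>\kappa$ and $c=c(\kappa)$. Since $J_\kappa(c)=0$,
\[
J_{\kappa'}(c)=\int_0^\infty s^{-1-\kappa}\bigl(s^{\kappa-\kappa'}-(2c)^{\kappa-\kappa'}\bigr)\bigl(e^{sc-s^2/2}-1\bigr)\,ds>0,
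\]
because both brackets have the sign of $2c-s$. So $c(\kappa)$ is strictly decreasing. By \eqref{eq:ode} and the substitution $z=cs$,
\[
\frac1{\Lambda(\kappa)}=\frac{J(c)-J(-c)}{2cJ'(c)}=\E\Bigl[\frac{1-e^{-2Z}}{2Z}\Bigr],
\]
where $Z>0$ has density proportional to $z^{-\kappa}\exp(z-z^2/(2c^2))$. The ratio of this density at $\kappa'$ to the one at $\kappa$ is strictly decreasing in $z$. So is $(1-e^{-2z})/(2z)$. Two strictly decreasing functions of $Z$ are positively correlated, so $1/\Lambda(\kappa')>1/\Lambda(\kappa)$.

\emph{The limit $\kappa\to1$.} Uniformly on $|y|\le1$ we have $J'(y)=1/(1-\kappa)+O(1)$. Also $J(0)=-J''(0)/\kappa\to-\sqrt{\pi/2}$. Hence $c\sim(1-\kappa)\sqrt{\pi/2}$, and $J''\to\sqrt{\pi/2}$ uniformly on $[-c,c]$. Taylor's theorem at $c$ and \eqref{eq:ode} give $J(-c)=-2J''(c)+2c^2J''(y)$ for some $|y|\le c$. So $1/\Lambda=1-(1+o(1))c^2$.

\emph{The limit $\kappa\to0$.} Split the integral defining $J$ at $s=1$. Uniformly for $\kappa\le1/2$ and $y\ge1$,
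\[
J(y)=-\frac1\kappa+\int_1^\infty s^{-1-\kappa}e^{sy-s^2/2}ds+O(ye^y),\qquad J(-y)=-\frac1\kappa+O(y).
\]
Thus $c\to\infty$. Laplace's method gives $1/\kappa\sim\sqrt{2\pi}\,c^{-1-\kappa}e^{c^2/2}$ and $J''(c)\sim\sqrt{2\pi}\,c^{1-\kappa}e^{c^2/2}$. So $c^2\sim2\ln(1/\kappa)$, $J''(c)\sim c^2/\kappa$ and $|J(-c)|\sim1/\kappa$. Therefore $\Lambda\sim2c^2\sim4\ln(1/\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rule}]
Like $p_t$, the function $u_t$ satisfies $2u_t(x)=u_{t-1}(x-1)+u_{t-1}(x+1)$. The probability of keeping a candidate therefore lies in $[0,1]$. For $x\ge-1$ we have $p_t(x+2j)\le p_t(x)$, so $u_t(x)\ge0$. Hence no rejection occurs at $x\ge0$.

Since $u_0^+$ is the unit mass at $0$, induction gives $\Prob_0[\zeta>t,X_t=x]=u_t^+(x)$. Likelihood ratios depend only on $(t,X_t)$, so for every $s$,
\[
\Prob_s[\zeta>t]=\E_s\rho_t^+(X_t),\qquad\text{where}\quad
\rho_t(x)=\sum_{j\ge1}w_j\bigl(1-\pi_j(t,x)\bigr)
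\]
and, for possible values $x$ of $X_t$,
\begin{equation}\label{eq:ratio}
\pi_j(t,x)=\frac{p_t(x+2j)}{p_t(x)}=\prod_{i=0}^{j-1}\frac{(t-x-2i)^+}{t+x+2i+2}.
\end{equation}
In particular $\rho_t\le1$, and $\rho_t$ is nondecreasing in $x$.

\emph{Skilled candidates.} Under $\Prob_\sigma$ we have $X_t/t\to\sigma$ almost surely. Then $\pi_j(t,X_t)\to r^j$, and eventually $\pi_j(t,X_t)\le1$ for all $j$. So $\rho_t(X_t)\to1-\sum_jw_jr^j=q^\kappa$. Bounded convergence gives $\Prob_\sigma[\zeta=\infty]=q^\kappa$.

\emph{Estimates for $\rho_t$.} Let $t\ge1$. Each factor in \eqref{eq:ratio} is at least $1-(2|x|+4j)/t$. Hence
\[
1-\pi_j(t,x)\le\bigl(4+2|x|/\sqrt t\bigr)\min(1,j/\sqrt t).
\]
Summing against $w_j\le Kj^{-1-\kappa}$ gives
\begin{equation}\label{eq:rhobound}
\rho_t^+(x)\le K\bigl(1+|x|/\sqrt t\bigr)t^{-\kappa/2},\qquad\text{and so}\qquad\Prob_0[\zeta>t]\le Kt^{-\kappa/2}.
\end{equation}
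Now let $t\to\infty$ with $x/\sqrt t\to y$. By the local limit theorem, $\pi_j(t,x)$ is bounded uniformly in $j$, and tends to $e^{-sy-s^2/2}$ when $2j/\sqrt t\to s$. For $j\le\sqrt t$ each factor in \eqref{eq:ratio} is $1+O(t^{-1/2})$, so $|1-\pi_j|=O(\min(1,j/\sqrt t))$ for all $j$. Dominated convergence now gives
\begin{equation}\label{eq:rholimit}
t^{\kappa/2}\rho_t(x)\to-2^\kappa b\,J(-y),\qquad b=\kappa/\Gamma(1-\kappa).
\end{equation}
The limit is negative for $y<-c$. As $\rho_t$ is monotone, there is $c_0$ such that $\zeta>t$ implies $X_t\ge-c_0\sqrt t$ for all large $t$. Enlarging $c_0$, this holds for all $t$.

\emph{Unskilled candidates.} For $\sigma\le1/2$ and $X_t\ge-c_0\sqrt t$, the likelihood ratio of $\Prob_{-\sigma}$ to $\Prob_0$ is $(1-\sigma^2)^{t/2}r^{X_t/2}\le\exp(2c_0\sigma\sqrt t-\sigma^2t/2)$. With \eqref{eq:rhobound}, this gives
\begin{equation}\label{eq:dom}
\Prob_{-\sigma}[\zeta>t]\le Kt^{-\kappa/2}e^{-\sigma^2t/4}.
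\end{equation}
Fix $s>0$, let $t=\lceil s^2/\sigma^2\rceil$, and let $\sigma\to0$. Under $\Prob_{-\sigma}$, the variable $-X_t/\sqrt t$ converges in law to $N(s,1)$ and has bounded second moment. By \eqref{eq:rhobound} and \eqref{eq:rholimit},
\[
\sigma^{-\kappa}\,\Prob_{-\sigma}[\zeta>t]\to-2^\kappa b\,s^{-\kappa}\int_{-\infty}^cJ(y)\varphi(y-s)\,dy .
\]
We have $\sigma^2\E_{-\sigma}\zeta=\sigma^2+\int_0^\infty2s\,\Prob_{-\sigma}[\zeta>\lceil s^2/\sigma^2\rceil]\,ds$, and \eqref{eq:dom} lets us pass to the limit under the integral. Since $\int_0^\infty s^{1-\kappa}\varphi(y-s)\,ds=\varphi(y)J''(y)$,
\[
\sigma^{2-\kappa}\,\E_{-\sigma}\zeta\to-2^\kappa b\int_{-\infty}^c2\varphi JJ''\,dy=2^\kappa b\,\varphi(c)J'(c)J''(c).
\]
The last step is \eqref{eq:wronsk} with $f=J''$. There is no boundary term at $-\infty$, where $J$ and its derivatives grow at most linearly.

Finally, \eqref{eq:wronsk} with $f=J(-\,\cdot)$ shows that $\varphi(y)\bigl(J'(y)J(-y)+J(y)J'(-y)\bigr)$ is constant. We have $J'(0)=2^{-(1+\kappa)/2}\Gamma(\frac{1-\kappa}2)$ and $J(0)=-\kappa^{-1}2^{-\kappa/2}\Gamma(1-\frac\kappa2)$. Comparing $y=c$ with $y=0$ and using the duplication formula,
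\[
\varphi(c)J'(c)J(-c)=2\varphi(0)J'(0)J(0)=-1/b .
\]
Hence $\sigma^{2-\kappa}\E_{-\sigma}\zeta\to2^{\kappa-1}\Lambda(\kappa)$. Since $q\sim2\sigma$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Theorem~\ref{thm:rule}, there is $\sigma_*>0$ with $\sigma q\,\E_{-\sigma}\zeta\le Cq^\kappa$ for $\sigma\le\sigma_*$. Since $\rho_t$ is monotone, $\E_{-\sigma}\zeta$ is nonincreasing in $\sigma$. Choose $\lambda\in(0,1]$ with $1+\lambda\E_{-\sigma_*}\zeta\le C$.

First ignore the hiring barrier. A skilled candidate is never rejected with probability $S=(1-\lambda)q+\lambda q^\kappa\ge q$. The expected number of tests of an unskilled candidate, multiplied by $\sigma q$, is
\[
(1-\lambda)q+\lambda\sigma q\,\E_{-\sigma}\zeta .
\]
For $\sigma\le\sigma_*$ this is at most $CS$. For $\sigma>\sigma_*$ it is at most $Cq\le CS$.

Now add the barrier, which can only reduce the number of tests. For $\sigma\ge\sigma_0$ we have $r^n\le e^{-2\sigma n}\le\gamma$, so $\FPR=r^n\TPR\le\gamma\TPR$. A skilled candidate who is never rejected reaches $n$, so $\TPR\ge S$ and $\omega\le C$. A skilled walk that reaches $n$ later becomes negative with probability $r^{n+1}\le1/2$, so $S\ge\TPR/2$. The bounds on $\TPR$ follow from $\lambda q^\kappa\le S\le q^\kappa$. A skilled walk reaches $n$ in expected time $n/\sigma$.
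\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, given Theorem \ref{thm:gauss}]
Let $\theta=\operatorname{artanh}\sigma$. Record a pass or a failure each time $W$ moves up or down by $1$ from its last recorded value. Under $\bP_{\pm\theta}$ the results have law $\Prob_{\pm\sigma}$, and each takes expected time $\sigma/\theta$. Running the given policy on these results defines a pair $(T,H)$ with $a(\theta)=\TPR(\sigma)$ and $a(-\theta)=\FPR(\sigma)$. By Wald's identity,
\[
2\theta^2\bE_{-\theta}T=2\theta\sigma\,\E_{-\sigma}\tau=(1+\sigma)\frac\theta\sigma\,\omega(\sigma)\,a(\theta).
\]
Fix $C'\in(C,\Lambda(\kappa))$, and $\sigma_*\le1/2$ such that $C(1+\sigma)\theta/\sigma\le C'$ for $\sigma\le\sigma_*$. Take $\gamma$ and $\xi'$ from Theorem~\ref{thm:gauss} for $(C',\kappa)$, and let $(1+\xi)^2=1+\xi'$. On $(0,1/2]$ we have $1\le d\ln\theta/d\ln\sigma\le2$. So Theorem~\ref{thm:gauss} gives
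\[
\TPR(\sigma_N)\le K(\sigma_N/\sigma_j)^\kappa\,\TPR(\sigma_j)\qquad\text{whenever }\sigma_j\le\sigma_* .
\]
This settles the case $\sigma_1\le\sigma_*$. Otherwise let $j$ be the first index with $\sigma_j\le\sigma_*$, or $j=N$ if there is none. Then the displayed inequality holds for $j$, and $\sigma_j\ge\sigma_*/2$. It remains to compare $\TPR(\sigma_j)$ with $\TPR(\sigma_1)$. Decisions at time $0$ do not depend on the candidate, so
\[
\tfrac12\TPR(\sigma_j)\le\TPR(\sigma_j)-\FPR(\sigma_j)\le\Prob[\tau\ge1]\le\E_{-\sigma_1}\tau\le C\sigma_*^{-2}\,\TPR(\sigma_1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exponent}]
The supremum is monotone in $\gamma$, so the limit exists. Apply Theorem~\ref{thm:upper} with any $\kappa>\kappa(C)$. Apply Theorem~\ref{thm:lower} with any $\kappa<\kappa(C)$ and a fine enough grid from $\sigma_1$ to $\sigma$. The asymptotics of $\kappa(C)$ follow from Lemma~\ref{lem:curve}.
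\end{proof}

\subsection{Proofs from Section \ref{sec:gauss}}

We use the standard fact that, on $\F_T$ restricted to $\{T<\infty\}$, the density of $\bP_\mu$ with respect to $\bP_0$ is $L_\mu=\exp(\mu W_T-\mu^2T/2)$.

\begin{lemma}\label{lem:hell}
Let $U\le\infty$ be a stopping time, let $f\in[0,1]$ be $\F_U$-measurable, and let $|\mu-\nu|\le2\theta$. Then
\[
\bigl|\sqrt{\bE_\mu f}-\sqrt{\bE_\nu f}\bigr|\le3\sqrt{\bE_\nu\min(\theta^2U,1)} .
\]
\end{lemma}

\begin{proof}
Let $x=\bE_\nu\min(\theta^2U,1)$ and $V=\min(U,\theta^{-2})$. On $\F_V$, the squared Hellinger distance $\int(\sqrt{d\bP_\mu}-\sqrt{d\bP_\nu})^2$ is at most the relative entropy $(\mu-\nu)^2\bE_\nu V/2\le2x$. The event $\{U>\theta^{-2}\}\in\F_V$ has $\bP_\nu$-probability at most $x$, and hence $\bP_\mu$-probability at most $(\sqrt x+\sqrt{2x})^2\le6x$. Off this event, $\F_U$ and $\F_V$ coincide. So the squared Hellinger distance on $\F_U$ is at most $2x+x+6x=9x$. The triangle inequality in $L^2$ finishes the proof.
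\end{proof}

From now on, fix a policy that satisfies \eqref{eq:eff} at the \emph{grid points} $\theta_i$, with $\gamma\le1/4$ and $\xi\le1$. Define
\[
Q_\mu(\theta)=\bE_\mu\min(\theta^2T,1),\qquad Q=Q_0 .
\]
The function $Q$ is continuous and nondecreasing, and $Q(\theta)/\theta^2$ is nonincreasing. Lemma~\ref{lem:hell} gives $Q_\mu(\theta)\le16Q_\nu(\theta)$ whenever $|\mu-\nu|\le2\theta$. At a grid point, the same lemma with $f=\mathbf 1_H$ gives $\frac12\sqrt{a(\theta)}\le3\sqrt{Q_{-\theta}(\theta)}$. Therefore, at grid points,
\begin{equation}\label{eq:compare}
a(\theta)\le36\,Q_{-\theta}(\theta)\le576\,Q(\theta),
\qquad
Q(\theta)\le16\,\theta^2\bE_{-\theta}T\le8C\,a(\theta).
\end{equation}
In particular $Q>0$, and it suffices to bound $Q(\theta_N)/Q(\theta_1)$. For $\theta\in[\theta_N,\theta_1]$, let $\hat\theta$ be the smallest grid point that is at least $\theta$. Then $\hat\theta\le(1+\xi)\theta$ and $Q(\theta)\le Q(\hat\theta)\le4Q(\theta)$.

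We first show that $Q$ decays at some polynomial rate.

\begin{lemma}\label{lem:crude}
Let $d=6\sqrt C$. If $2d\theta_N\le\theta\le\theta_1$, then $Q(\theta/(2d))\le(1-e^{-54C})\,Q(\theta)$.
\end{lemma}

\begin{proof}
There is a grid point in $[\theta/2,\theta]$ and $Q$ is monotone. So it suffices to show that $Q(\theta/d)\le(1-e^{-54C})Q(\theta)$ at grid points. Let $f=\min(\theta^2T,1)-\min(\theta^2T/d^2,1)$, so that $\bE_0f=Q(\theta)-Q(\theta/d)$. By \eqref{eq:eff} and \eqref{eq:compare},
\[
\bE_{-\theta}f\ge\frac{a(\theta)}{36}-\frac{C\,a(\theta)}{2d^2}=\frac{a(\theta)}{72}\ge\frac{Q(\theta)}{576\,C}.
\]
Where $f\ne0$ we have $\theta^2T<d^2$, and so $L_{-\theta}^2=e^{\theta^2T}L_{-2\theta}\le e^{36C}L_{-2\theta}$. By Cauchy--Schwarz,
\[
(\bE_{-\theta}f)^2\le\bE_0f\cdot e^{36C}\,\bE_{-2\theta}f\le16e^{36C}\,Q(\theta)\,\bE_0f .
\]
The claim follows since $16\cdot576^2C^2e^{36C}\le e^{54C}$ for $C\ge1$.
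\end{proof}

Let $h(z)=-\ln Q(\theta_1e^{-z})$ for $0\le z\le\bar z=\ln(\theta_1/\theta_N)$. This function is continuous and nondecreasing. By Lemma~\ref{lem:crude}, there are $\ell_0$ and $\kappa_0\in(0,\kappa)$, depending only on $C$ and $\kappa$, such that
\begin{equation}\label{eq:slope}
\text{every chord of $h$ over an interval of length at least $\ell_0$ has slope at least $\kappa_0$.}
\end{equation}

The next lemma is the source of the sharp constant. For $k\in[\kappa_0,\kappa]$, write $J=J_k$, $c=c(k)$ and $\Lambda=\Lambda(k)$. Set $A=(\Lambda J'(-c)-2J'''(c))/J'(c)$ and
\[
g(s,y)=2s^2e^{sy-s^2/2}+A\bigl(e^{sy-s^2/2}-1\bigr)+\Lambda\bigl(e^{-sy-s^2/2}-1\bigr).
\]
By continuity, there is $M\ge1$ with $|A|+\Lambda\le M$ for all $k\in[\kappa_0,\kappa]$.

\begin{lemma}\label{lem:cert}
For every $\delta>0$ there is $R\ge2$ such that
\[
\int_{s_-}^{s_+}s^{-1-k}g(\hat s,y)\,ds\ge-\delta
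\]
for all $k\in[\kappa_0,\kappa]$, $y\in\mathbb R$, $0<s_-\le1/R$ and $s_+\ge R$, and all measurable maps $s\mapsto\hat s\in[s,(1+1/R)s]$.
\end{lemma}

\begin{proof}
\emph{The full integral is nonnegative.} Let
\[
v(y)=\int_0^\infty s^{-1-k}g(s,y)\,ds=2J''(y)+AJ(y)+\Lambda J(-y).
\]
The definitions of $\Lambda$ and $A$ give $v(c)=v'(c)=0$. By \eqref{eq:ode} and \eqref{eq:wronsk} with exponent $k$, the function $\varphi\,(v'J-vJ')$ has derivative $4\varphi JJ''$, which has the sign of $y-c$. This function vanishes at $c$, so it is nonnegative. Hence $v/J$ is nondecreasing on each side of $c$, and it tends to $0$ at $c$. So $v/J\le0$ where $J<0$, and $v/J\ge0$ where $J>0$. That is, $v\ge0$.

\emph{Large $|y|$.} Take $R\ge M+2$, and note that $\hat s\le2s$. Let $y\ge1$. For $s\le M$, the bound $|e^x-1|\le|x|e^{x^+}$ gives $g(s,y)\ge-Ms(y+M)e^{My}$. For $s\ge M$ we have $2s^2+A\ge1$, so $g(s,y)\ge e^{sy-s^2/2}-M$. Keeping the positive term only for $s\in[M+1,M+2]$, we see that the integral in the lemma is at least $K^{-1}e^{(M+1)y}-Kye^{My}$.

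Now let $y\le-1$. Then $g(s,y)\ge-K|y|\min(s,1)$ for all $s$, and $g(s,y)\ge e^{|y|-8}-M$ for $s\in[1,4]$. Using the second bound for $s\in[1,2]$, the integral is at least $K^{-1}e^{|y|}-K|y|$. So there is $Y$, independent of $R$ and $k$, such that the integral is nonnegative for $|y|\ge Y$.

\emph{Bounded $y$.} For $|y|\le Y$ we have $|g|+s|\partial_sg|\le K\min(s,1)$. The integral thus differs from $v(y)$ by at most $K(R^{-1}+R^{-\kappa_0}+R^{\kappa-1})$, which is less than $\delta$ for large $R$.
\end{proof}

We can now fix the remaining constants. Let $\Delta=\Lambda(\kappa)-C>0$. Take $R$ from Lemma~\ref{lem:cert} with $\delta=\Delta/(128C)$, and set
\[
\xi=1/R,\qquad\gamma=\min\bigl(1/4,\ \Delta/(2M)\bigr).
\]
All of these depend only on $C$ and $\kappa$.

\begin{lemma}\label{lem:local}
There is $K_1=K_1(C,\kappa)$ such that, for all $k\in[\kappa_0,\kappa]$ and $\theta_N\le\alpha<\beta\le\theta_1$, the function $m(\theta)=\theta^{-k}Q(\theta)$ satisfies
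\[
I:=\int_\alpha^\beta m(\theta)\,\frac{d\theta}\theta\le K_1\bigl(m(\alpha)+m(\beta)\bigr).
\]
\end{lemma}

\begin{proof}
If $\beta\le R^2\alpha$, this follows from $m(\theta)\le R^4m(\alpha)$. Otherwise $t_1=(R/\beta)^2$ is less than $t_2=(R\alpha)^{-2}$. Let $D_i=H\cup\{T>t_i\}$ be the event that the candidate is not rejected by time $t_i$. Let $E=D_1\setminus D_2$, the event of a rejection in $(t_1,t_2]$. Define
\[
G(\theta)=\bE_0\bigl[g(\theta\sqrt T,-W_T/\sqrt T);E\bigr].
\]
The integrand equals $2\theta^2TL_{-\theta}+A(L_{-\theta}-1)+\Lambda(L_\theta-1)$, so
\begin{equation}\label{eq:G}
G(\theta)=2\theta^2\bE_{-\theta}[T;E]+A\bigl(\bP_{-\theta}[E]-\bP_0[E]\bigr)+\Lambda\bigl(\bP_\theta[E]-\bP_0[E]\bigr).
\end{equation}

\emph{$G$ is not very negative on average.} On $E$ we have $\alpha\sqrt T\le1/R$ and $\beta\sqrt T\ge R$. Apply Lemma~\ref{lem:cert} with $s=\theta\sqrt T$ and $\hat s=\hat\theta\sqrt T$, and take expectations. This gives
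\begin{equation}\label{eq:Glow}
\int_\alpha^\beta\theta^{-1-k}G(\hat\theta)\,d\theta\ge-\delta\,\bE_0[T^{k/2};E]\ge-4\delta I .
\end{equation}
For the last step, note that on $E$ the interval $[T^{-1/2},2T^{-1/2}]$ lies in $[\alpha,\beta]$. Hence $\int_\alpha^\beta\theta^{-1-k}\min(\theta^2T,1)\,d\theta\ge T^{k/2}/4$ on $E$.

\emph{Efficiency makes $G$ negative.} At a grid point $\theta$, Markov's inequality with \eqref{eq:eff} and \eqref{eq:compare} gives
\begin{equation}\label{eq:D}
\bP_{-\theta}[D_i]\le\gamma\,a(\theta)+\frac{KQ(\theta)}{\theta^2t_i}.
\end{equation}
Use this at $\hat\beta$ for $i=1$ and at $\hat\alpha$ for $i=2$. Lemma~\ref{lem:hell} with $U=T$ and $\nu=0$ then yields
\[
\bP_0[D_1]\le KQ(\beta),\qquad\bP_0[D_2]\le KQ(\alpha).
\]
Now let $\theta\in[\alpha,2\beta]$ be a grid point. The event $D_1$ belongs to $\F_U$ for $U=\min(T,t_1)$, and $\theta^2\bE_0U\le R^2(\theta/\beta)^2Q(\beta)$. By Lemma~\ref{lem:hell}, the square roots of $\bP_{\pm\theta}[D_1]$ and $\bP_0[D_1]$ differ by at most $K(\theta/\beta)\sqrt{Q(\beta)}$. Hence
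\[
\bigl|\bP_{\pm\theta}[D_1]-\bP_0[D_1]\bigr|\le K(\theta/\beta)\,Q(\beta).
\]
Also $\bP_\theta[D_2]\ge a(\theta)$. By \eqref{eq:D} and the monotonicity of $Q(\theta)/\theta^2$, we have $\bP_{-\theta}[D_2]\le\gamma a(\theta)+KQ(\alpha)$. Insert these bounds into \eqref{eq:G}, using $\bP_\mu[E]=\bP_\mu[D_1]-\bP_\mu[D_2]$ and \eqref{eq:eff}:
\[
G(\theta)\le\bigl(C-\Lambda(k)+|A|\gamma\bigr)a(\theta)+K\Bigl(Q(\alpha)+\frac\theta\beta Q(\beta)\Bigr).
\]
Since $\Lambda(k)\ge\Lambda(\kappa)$, the coefficient of $a(\theta)$ is at most $-\Delta/2$. By \eqref{eq:compare}, for every $\theta\in[\alpha,\beta]$,
\[
G(\hat\theta)\le-8\delta\,Q(\theta)+K\Bigl(Q(\alpha)+\frac\theta\beta Q(\beta)\Bigr).
\]
Integrating against $\theta^{-1-k}$ and comparing with \eqref{eq:Glow}, we obtain
\[
4\delta I\le K\Bigl(\frac{m(\alpha)}{k}+\frac{m(\beta)}{1-k}\Bigr).
\]
As $k\in[\kappa_0,\kappa]$, this proves the lemma.
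\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $\ell=\max(\ell_0,6K_1)$. We claim:

\begin{quote}
$(*)$ If a chord of $h$ over an interval of length at least $\ell$ has slope at most $\kappa$, then $h$ exceeds the chord by more than $1$ somewhere in that interval.
\end{quote}

Suppose not, and let $k$ be the slope. By \eqref{eq:slope}, $k\in[\kappa_0,\kappa]$. In the variable $z$, the function $m$ of Lemma~\ref{lem:local} is proportional to $e^{kz-h(z)}$. It takes equal values at the two ends, and at least $1/e$ times that value in between. The lemma gives $\ell/e\le2K_1$, a contradiction.

Let $\tilde h$ be the least concave majorant of $h$ on $[0,\bar z]$. It is nondecreasing. It equals $h$ on a closed set $\mathcal Z$ that contains both endpoints, and it is linear on each gap of $\mathcal Z$. Let $z_0$ maximize $h(z)-\kappa z$. Then $z_0\in\mathcal Z$ and $h(z_0)-h(0)\ge\kappa z_0$. To the right of $z_0$, all slopes of $\tilde h$ lie in $[0,\kappa]$.

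By $(*)$, every gap of $\mathcal Z$ to the right of $z_0$ is shorter than $\ell$. As long as $z_i+\ell\le\bar z$, we can therefore choose $z_{i+1}\in\mathcal Z$ with $\ell\le z_{i+1}-z_i\le2\ell$. By $(*)$ again, $\tilde h$ exceeds its chord on $[z_i,z_{i+1}]$ by more than $1$. Its slope must then fall by more than $1/(2\ell)$ across this interval. The total fall is at most $\kappa<1$, so there are fewer than $2\ell$ steps, and $\bar z-z_0\le4\ell^2+\ell$. Hence
\[
h(\bar z)-h(0)\ge\kappa z_0\ge\kappa\bar z-4\ell^2-\ell .
\]
This says that $Q(\theta_N)\le K(\theta_N/\theta_1)^\kappa Q(\theta_1)$. The theorem follows from \eqref{eq:compare}.
\end{proof}

\end{document}
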